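# Swap Regret for Gradient Descent in a Moving Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent and mirror descent have no regret against deviations that are exact in their geometry, while nonzero circulation forces linear regret. This keeps them from minimizing swap regret. We ask what changes if the learner may choose a new positive definite preconditioner before each round, with every move still a projected gradient step. On the simplex with $n$ actions, no scalar learning rate suffices, but per-coordinate learning rates give swap regret $O((n^2\log n)^{1/6}T^{5/6})$. A rank-two correction of a diagonal preconditioner gives $\widetilde O(\sqrt{n^3T})$. On a general convex body we characterize what small preconditioned steps can achieve. A compact convex class of continuous deviations is controllable exactly when no member $\phi$ traps the flow $\dot x=\phi(x)-x$ away from its fixed points. All affine deviations pass this test, and two quadratic deviations of a three-dimensional ball fail it. Finally, the moving geometry can be absorbed into extra parameters: every convex body has a smooth parameterization on which ordinary gradient descent has sublinear linear swap regret.

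## 1 Introduction

A learner that plays $x_t\in K$ and then sees $g_t$ has regret $\sum_t\langle g_t,x_t-\phi(x_t)\rangle$ against a deviation $\phi:K\to K$. Soleymani, Farina and Jaillet (2026) describe the deviations controlled by gradient descent, mirror descent and FTRL. Under their regularity assumptions, the displacement $D_\phi(x)=x-\phi(x)$ must be a gradient in the geometry of the algorithm. Otherwise an adversary can drive the iterates around a loop and collect its circulation again and again.

No fixed geometry accommodates all swap deviations. Let $\phi$ permute three actions cyclically. If $D_\phi=P\nabla\Psi$ on the plane of the simplex, with $P(x)\succ0$ and $\Psi$ smooth, then the Jacobian of $D_\phi$ at the center is $P\nabla^2\Psi$, which has real eigenvalues. The actual eigenvalues are $(3\pm i\sqrt3)/2$.

Adaptive gradient methods, however, do not keep their geometry fixed. This leads to our question.

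> *Which deviations can gradient descent control if it chooses its geometry as it goes?*

The learner we consider commits to a preconditioner before seeing the gradient. It cannot jump to a fixed point of a deviation, as the usual swap-regret algorithms do. It stays still when the gradient is zero, and it always steps downhill.

We show that such a learner can nevertheless minimize swap regret, even with diagonal preconditioners. The reason is that the regret analysis does not need the displacement to equal the gradient of a potential. It needs the two vectors to form an acute angle, since a positive definite matrix then maps one to the other. Lyapunov functions thus take the place of potentials. Circulation stops being an obstruction, and attractors without fixed points take its place. We prove that they are the only obstruction.

**Contributions relative to prior work.** To our knowledge, the strongest earlier guarantees for gradient steps concern the exact-form and proximal classes, whose affine members must be symmetric in the chosen geometry. Theorems 4.2 and 5.1 reach all swap deviations, the second with optimal dependence on $T$ up to logarithms. Theorem 6.3 gives a necessary and sufficient condition for arbitrary compact convex classes of continuous maps.

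Soleymani et al. also suggest, in their conclusion, that a lift to higher dimension might let gradient methods control general linear endomorphisms. Theorem 7.1 constructs such a lift, and Proposition 7.2 shows that lifting fails for quadratic maps. We do not improve the regret bounds of unrestricted algorithms. Our results concern what gradient steps can do.

## 2 Related Work

Guarantees for gradient descent beyond external regret were developed by Ahunbay (2024), Ahunbay and Bichler (2025), Cai et al. (2025) and Soleymani et al. (2026). All of them fix the geometry. Adaptive preconditioning goes back to Duchi, Hazan and Singer (2011) and McMahan and Streeter (2010), who use it to improve external regret. Changing the geometry can also do harm: Gupta, Moondra and Singh (2026) show that alternating between two mirror maps can cause linear external regret.

The standard route to swap regret learns a deviation and plays its fixed point (Blum and Mansour, 2007; Gordon, Greenwald and Marks, 2008). Greenwald, Li and Schudy (2008) replace the fixed-point computation by power iteration. On convex bodies, Anagnostides et al. (2026) obtain linear swap regret $O(d\sqrt T)$ through approachability. We also learn a deviation, but use it only to set the preconditioner. Hazan and Kale (2007) relate no-regret learning to finding fixed points by any method. Theorem 6.3 is a counterpart for gradient methods, in which fixed points must be reachable by inexact damped iteration.

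Several tools are borrowed. Bárta, Chill and Fašangová (2012) show that a strict Lyapunov function makes an ODE a gradient system away from its equilibria. Our secant matrix is the Davidon–Fletcher–Powell update (Fletcher and Powell, 1963). The use of the Markov chain tree theorem for stability, and its combination with the log-barrier, follow Chen and Peng (2020) and Anagnostides et al. (2022). Approximate orbits come from Conley (1978), and the feedback rule in Theorem 6.3 adapts the proximal aiming of Clarke et al. (1997).

Reparameterized gradient descent has been studied as a way to simulate mirror descent (Amid and Warmuth, 2020; Ghai, Lu and Hazan, 2022; Barakat et al., 2026). Li, Wang, Lee and Arora (2022) use Nash's embedding theorem for that purpose, and we take this step from them. Their parameterizations commute and so inherit the limits of mirror descent. Ours stores the circulation of the past trajectory in its extra coordinates.

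## 3 Setting and Notation

Let $K\subset\mathbb R^d$ be compact and convex, with diameter $R>0$. Unmarked norms are Euclidean or the induced operator norm, and $\|v\|_P^2=\langle v,Pv\rangle$. We study the update

$$
x_{t+1}=\arg\min_{y\in K}\Big\{\langle g_t,y\rangle+\tfrac12\|y-x_t\|_{P_t^{-1}}^2\Big\}.\tag{1}
$$

The symmetric matrix $P_t\succ0$ includes the step size. It is *predictable*, meaning that it is determined before $g_t$ is revealed. The choice $P_t=\eta I$ is online gradient descent. We write $\mathrm{Reg}_T(\phi)=\sum_{t\le T}\langle g_t,D_\phi(x_t)\rangle$. Upper bounds on this quantity carry over to convex losses in the usual way.

In Sections 4 and 5, $K$ is the simplex $\Delta_n$ with $n\ge2$, and $\|g_t\|_\infty\le1$. The *swap regret* is the maximum of $\mathrm{Reg}_T(Q)$ over column-stochastic matrices $Q$. In Sections 6 and 7, $K$ has nonempty interior and $\|g_t\|\le1$.

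**Lemma 3.1.** *Let $\xi=x^+-x$ be the step of (1) from $x$, with gradient $g$ and matrix $P$.*

1. *We have $\|\xi\|\le\|P\|\|g\|$, and $|\langle w,\xi\rangle|\le\|w\|_P\|g\|_P$ for every $w$.*
2. *If $x-b\in K$ and $Pa=\eta b$ with $\eta>0$, then $\eta\langle g,b\rangle+\langle a,\xi\rangle\le\frac\eta4\|g\|_P^2$.*

*Proof.* Optimality gives $\langle g+P^{-1}\xi,\,y-x-\xi\rangle\ge0$ for all $y\in K$. Taking $y=x$ gives $\|\xi\|_{P^{-1}}^2\le-\langle g,\xi\rangle$, which implies the first part. Taking $y=x-b$ gives

$$\langle g,b\rangle+\langle a,\xi\rangle/\eta\le-\langle g,\xi\rangle-\|\xi\|_{P^{-1}}^2\le\tfrac14\|g\|_P^2.\qquad\square$$

For $M\succ0$ and $\langle a,b\rangle>0$, define the *secant matrix*

$$
S(M;a,b)=M-\frac{Maa^\top M}{\langle a,Ma\rangle}+\frac{bb^\top}{\langle a,b\rangle}.
$$

The first two terms form a positive semidefinite matrix whose kernel is spanned by $a$. Hence

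$$
0\prec S(M;a,b)\preceq M+\frac{bb^\top}{\langle a,b\rangle},\qquad S(M;a,b)\,a=b.\tag{2}
$$

We also set $S(M;0,0)=M$. When $a$ is the gradient of a Lyapunov function and $b$ is a displacement, Lemma 3.1 with $P=\eta S(M;a,b)$ charges the regret to the decrease of that function.

Longer proofs are in the appendices, in the order of the main text.

## 4 Per-coordinate Learning Rates Minimize Swap Regret

A single learning rate is not enough, however it is chosen.

**Proposition 4.1.** *On $\Delta_3$, let $x_{t+1}$ be the Euclidean projection of $x_t-\eta_tg_t$. The real numbers $\eta_t$ are arbitrary and may depend on $g_t$. An adversary can force swap regret at least $T/30$.*

*Proof.* Let $c$ be the center and $r=1/\sqrt6$ the inradius. While $\|x_t-c\|<r$, play $g_t=-e_1$. In these rounds $x_t[1]\le2/3$, so the constant deviation $e_1$ gains at least $1/3$ per round. If this phase lasts $\lceil T/10\rceil$ rounds, finish with zero gradients.

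Otherwise, from then on play a unit vector in the plane of the simplex that is orthogonal to $x_t-c$. The gradient step does not decrease the distance to $c$, and a nontrivial projection lands on the boundary. So the distance stays at least $r$. A cyclic permutation rotates the plane by $120^\circ$. With the right sign of $g_t$, it gains at least $r\sqrt3/2>0.35$ per round. It lost at most $1$ per round in the first phase, so its total gain is at least $0.315T-0.1T$. $\square$

Now allow one learning rate for each action. For $\delta\in(0,1/2]$, set

$$\rho=\delta/n,\qquad\eta=\delta^4/n,\qquad\alpha=\delta^5/n.$$

Let $Q_t$ be the column-stochastic matrix with $Q_t[j,i]\propto\exp(-\alpha\sum_{s<t}x_s[i]g_s[j])$. In round $t$, compute

$$
b=x_t-(1-\delta)Q_tx_t-\tfrac\delta n\mathbf 1,\qquad
\sigma[i]=\operatorname{clip}_{[-1,1]}(b[i]/\rho),\qquad
a=\sigma-(1-\delta)Q_t^\top\sigma.
$$

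Take $P_t=\operatorname{diag}(\eta_1,\dots,\eta_n)$, where

$$
\eta_i=\begin{cases}\eta\,b[i]/a[i]&\text{if }|b[i]|\ge\rho,\\ \eta\rho&\text{otherwise.}\end{cases}\tag{3}
$$

**Theorem 4.2.** *The rates (3) are positive, predictable and computable with $O(n^2)$ operations per round. With $\delta=\min\{1/2,(n^2\log n/T)^{1/6}\}$ and any initial point, update (1) has swap regret at most*

$$84\,(n^2\log n)^{1/6}\,T^{5/6}.$$

The vector $a$ is the gradient of a smoothed $\ell_1$ norm of the fixed-point residual $b$. A maximum principle shows that $a[i]$ has the sign of $b[i]$ whenever $|b[i]|\ge\rho$. This coordinatewise agreement is what lets a diagonal matrix replace the secant matrix.

## 5 A Rank-two Correction Gives Square-root Swap Regret

Theorem 4.2 learns the deviation slowly, so that its Lyapunov function barely moves. To avoid this loss, we put the Lyapunov function inside the objective that selects the deviation.

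Set $\delta=1/(nT)$ and $\ell=\log(2nT)$. Let $\mathcal Q$ be the set of column-stochastic matrices with all entries at least $\delta$. For $Q\in\mathcal Q$ with stationary distribution $\pi(Q)$, define

$$
J(Q)=(2I-Q)^{-1},\qquad L(Q,x)=\mathrm{KL}\big(J(Q)x\,\big\|\,\pi(Q)\big).
$$

The matrix $J(Q)=\sum_{k\ge0}2^{-k-1}Q^k$ is column-stochastic. It keeps $L$ smooth up to the boundary of the simplex. With $\beta=44n\ell$, let $Q_t$ maximize over $\mathcal Q$ the function

$$
\Theta_t(Q)=\eta\sum_{s<t}\langle g_s,x_s-Qx_s\rangle+\beta\sum_{i,j}\log Q[j,i]+L(Q,x_t).
$$

This function is concave, as the proof shows. Writing $J=J(Q_t)$ and $\pi=\pi(Q_t)$, with logarithm and quotient taken entrywise, put

$$
b=x_t-Q_tx_t,\qquad a=J^\top\log\frac{Jx_t}{\pi},\qquad
P_t=\eta\,S\Big(\operatorname{diag}\tfrac{x_t+Q_tx_t}{2};\,a,\,b\Big).\tag{4}
$$

**Theorem 5.1.** *The matrices (4) are well defined, positive definite and predictable. With $\eta=\sqrt{n^3\ell/T}$ and any initial point, update (1) has swap regret at most*

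$$1600\sqrt{n^3T\log^3(2nT)}.$$

External regret alone can be forced to be $\Omega(\sqrt T)$, so the dependence on $T$ is optimal up to the logarithms.

## 6 Traps Are the Only Obstruction

We now allow any convex body and any continuous deviations. Write $\mathrm{Fix}_\varepsilon(\phi)=\{x\in K:\|D_\phi(x)\|\le\varepsilon\}$.

**Definition 6.1.** An *$\varepsilon$-orbit* of $\phi$ is a Lipschitz curve $\gamma:[0,S]\to K$, with $S\ge0$, such that $\|\dot\gamma+D_\phi(\gamma)\|\le\varepsilon$ almost everywhere. A point $x$ is *trapped* if, for some $\varepsilon>0$, no $\varepsilon$-orbit from $x$ meets $\mathrm{Fix}_\varepsilon(\phi)$. The map $\phi$ is *trap-free* if no point is trapped.

A stable limit cycle is the basic example of a trap. A trap defeats all small preconditioners, however badly conditioned they are.

**Theorem 6.2.** *Suppose no $\varepsilon$-orbit of $\phi$ from $x_1$ meets $\mathrm{Fix}_\varepsilon(\phi)$. There is $\eta_0>0$, depending only on $\phi$ and $\varepsilon$, with the following property. Against every predictable rule with $\|P_t\|\le\eta_0$, some sequence of unit gradients gives $\mathrm{Reg}_T(\phi)\ge\varepsilon T/3$ for all $T$.*

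The proof uses only that the step is small and that $x_t-x_{t+1}$ is a continuous monotone function of $g_t$ vanishing at zero. It therefore also covers small mirror-descent steps with predictably changing regularizers.

Call a class $\Phi$ *controllable* if, for every $\varepsilon>0$ and $x_1\in K$, some predictable rule with $\|P_t\|\le\varepsilon$ guarantees $\sup_{\phi\in\Phi}\mathrm{Reg}_T(\phi)\le\varepsilon T$ for all large $T$, uniformly over gradient sequences. Regret is affine in $\phi$, so we lose nothing by assuming that $\Phi$ is convex.

**Theorem 6.3.** *Let $\Phi$ be a convex set of continuous maps $K\to K$ that is compact in the uniform norm. Then $\Phi$ is controllable if and only if every $\phi\in\Phi$ is trap-free.*

The condition covers exact-form deviations and many deviations with nonzero curl.

**Proposition 6.4.** *Exact-form deviations are trap-free, and so are maps that are nonexpansive in some norm. In particular, the class of all affine endomorphisms of $K$ is controllable.*

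*Proof.* For continuous $\phi:K\to K$, the equation $\dot\gamma=\phi(\gamma)-\gamma$ has a solution in $K$ for all positive times. If $D_\phi=\nabla\Psi$, then $\int_0^\infty\|D_\phi(\gamma)\|^2\le\operatorname{osc}_K\Psi$, so $\gamma$ meets every $\mathrm{Fix}_\varepsilon(\phi)$.

If $\phi$ is nonexpansive, then $(1-\kappa)\phi+\kappa x_0$ is a contraction for $x_0\in K$ and $\kappa\in(0,1)$. By Grönwall's inequality its flow converges to its fixed point $p$. The trajectories are $\kappa R$-orbits of $\phi$, and $\|D_\phi(p)\|\le\kappa R$. Choose $\kappa<\varepsilon/R$.

Affine endomorphisms form a compact convex class, and they are nonexpansive in the norm with unit ball $K-K$. $\square$

Among polynomial classes, this is as far as one can go on general bodies.

**Proposition 6.5.** *There are two quadratic endomorphisms of a ball in $\mathbb R^3$, and an $\varepsilon>0$, such that every initial point satisfies the hypothesis of Theorem 6.2 for one of them.*

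An unrestricted learner has regret $O(\sqrt T)$ against any two continuous deviations, by playing fixed points of their mixtures (Gordon et al., 2008). So the obstruction is specific to gradient steps.

## 7 Gradient Descent on a Lift Minimizes Linear Swap Regret

Let $F$ be a smooth map from a parameter space into $K$. Ordinary gradient descent on the parameters is

$$
x_t=F(z_t),\qquad z_{t+1}=z_t-\eta\,DF(z_t)^\top g_t.\tag{5}
$$

To first order, the action moves with preconditioner $\eta\,DF\,DF^\top$. With more parameters than dimensions, this matrix can depend on the history.

**Theorem 7.1.** *For every convex body $K$ there are an open set $Z\subseteq\mathbb R^m$, a smooth map $F:Z\to K$, a point $z_1\in Z$ and step sizes $\eta_T\to0$ with the following property. For all large $T$, the iteration (5) with constant step $\eta_T$ stays in $Z$ for $T$ rounds, and*

$$\sup_{\phi\text{ affine},\ \phi(K)\subseteq K}\mathrm{Reg}_T(\phi)=o(T)$$

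*uniformly over gradient sequences. Neither $F$ nor $z_1$ depends on $T$.*

The lift is exact in the following sense. Gradient flow stays on a submanifold of $Z$, where every affine displacement has the form $D_\phi\circ F=DF\,\nabla\Psi_\phi$ for a smooth potential $\Psi_\phi$. The main work is to keep all these potentials from falling at a linear rate.

For a fixed target $\varepsilon T$, the proof uses only a compact part of $Z$. A cutoff then gives a map on all of $\mathbb R^m$ with bounded derivatives. No such map escapes a trap.

**Proposition 7.2.** *Let $F:\mathbb R^m\to K$ have bounded first and second derivatives. Suppose $x_1=F(z_1)$ satisfies the hypothesis of Theorem 6.2. For every sufficiently small $\eta$, unit gradients can force (5) to have $\mathrm{Reg}_T(\phi)\ge\varepsilon T/3$ for all $T$.*

## 8 Correlated Equilibria in Finite Games

Consider a finite game with losses in $[-1,1]$ and at most $n$ actions per player. Let $\mu_T=T^{-1}\sum_t\bigotimes_i x_{i,t}$ be the average distribution of pure profiles. A player's best gain from remapping recommendations under $\mu_T$ equals that player's swap regret divided by $T$. Theorems 4.2 and 5.1 therefore give the following.

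**Corollary 8.1.** *If all players run projected gradient descent with the rates (3), then $\mu_T$ is an $O((n^2\log n/T)^{1/6})$-correlated equilibrium. With the preconditioners (4), the error is $\widetilde O(\sqrt{n^3/T})$.*

In the same way, if all players run (5) with the lift of their simplex, every limit point of $\mu_T$ is a correlated equilibrium.

## 9 Conclusion

In a fixed geometry, exactness decides which deviations gradient descent controls. In a moving geometry, the deciding property is the absence of traps. Swap deviations have this property, so suitable learning rates or a suitable parameterization remove swap regret.

Two quantitative questions remain open. We do not know whether diagonal preconditioners can achieve $\widetilde O(\sqrt T)$ swap regret. Our lift also relies on Nash's theorem and comes with no explicit rate, so an explicit parameterization with a polynomial rate would be of interest.

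## Appendix A. Proofs for Section 4

**Proof of Theorem 4.2.** Call $i$ *active* if $|b[i]|\ge\rho$. For active $i$ we have $\sigma[i]=\operatorname{sign}b[i]$ and $|(Q_t^\top\sigma)[i]|\le1$. Hence $\sigma[i]a[i]\ge\delta$, and $0<\eta_i\le\eta|b[i]|/\delta$. The claims about predictability and running time are immediate.

If $n^2\log n/T>2^{-6}$, the stated bound exceeds the trivial bound $2T$. So assume $\delta^6T=n^2\log n$.

*One step.* Drop the index $t$ and let $\xi=x^+-x$. The optimality conditions for (1) read

$$x^+[i]=\max\{0,\;x[i]-\eta_i(g[i]-\lambda)\},$$

where $\lambda$ makes the coordinates sum to one. The sum is at most one at $\lambda=-1$ and at least one at $\lambda=1$, so we can take $|\lambda|\le1$. Thus $|\xi[i]|\le2\eta_i$. Since $\|b\|_1\le2$,

$$\|\xi\|_1\le2\eta(2/\delta+n\rho)\le6\eta/\delta.$$

Put $c_i=\eta b[i](g[i]-\lambda)+a[i]\xi[i]$. There are three cases.

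- If $i$ is active and $b[i]>0$, then $x[i]\ge b[i]\ge2\eta_i$, because $\eta\le\delta/2$. The maximum is attained by its second argument, so $c_i=0$.
- If $i$ is active and $b[i]<0$, then $a[i]<0$ and $\xi[i]\ge-\eta_i(g[i]-\lambda)$. So $c_i\le0$.
- If $i$ is inactive, then $|a[i]|\le2$ gives $c_i\le2\eta\rho+4\eta\rho$.

Since $\sum_ib[i]=0$, summing gives

$$\eta\langle g,b\rangle+\langle a,\xi\rangle\le6\eta\delta.\tag{6}$$

*The potential.* Let $h$ be the Huber function, with $h(0)=0$ and $h'(r)=\operatorname{clip}_{[-1,1]}(r/\rho)$. Define

$$L_t(x)=\sum_ih\Big(\big(x-(1-\delta)Q_tx-\tfrac\delta n\mathbf1\big)[i]\Big).$$

Then $0\le L_t\le2$ on $\Delta_n$, and $\nabla L_t(x_t)=a$. As $h'$ is $1/\rho$-Lipschitz,

$$L_t(x_{t+1})-L_t(x_t)\le\langle a,\xi\rangle+\frac{(2\|\xi\|_1)^2}{2\rho}\le\langle a,\xi\rangle+72\eta\delta.$$

Changing the logits of a softmax by $v$ changes its value by at most $\|v\|_\infty$ in $\ell_1$. So each column of $Q_t$ moves by at most $\alpha=\eta\delta$. As $h$ is $1$-Lipschitz, $L_{t+1}\le L_t+\eta\delta$ on $\Delta_n$.

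Finally, $\|x_t-Q_tx_t-b\|_1\le2\delta$. Combining these estimates with (6),

$$\langle g_t,x_t-Q_tx_t\rangle\le\frac{L_t(x_t)-L_{t+1}(x_{t+1})}\eta+81\delta.$$

*The deviation.* Column $i$ of $Q_t$ runs Hedge on the losses $x_t[i]g_t$. Its regret is at most $\log n/\alpha+\frac\alpha2\sum_tx_t[i]^2$. Summing over columns, every column-stochastic $Q$ satisfies

$$\mathrm{Reg}_T(Q)\le\frac2\eta+81\delta T+\frac{n\log n}\alpha+\frac{\alpha T}2.$$

The first, third and fourth terms are each at most $\delta T$. $\square$

## Appendix B. Proofs for Section 5

For $Q\in\mathcal Q$ and $x\in\Delta_n$, write $z=J(Q)x$ and $u=\log(z/\pi)$. From $2z=x+Qz$ and $\pi=Q\pi$ we get

$$z\ge\delta/2,\qquad\pi\ge\delta,\qquad0\le Qz\le2z.$$

In particular $\|u\|_\infty\le\ell$ and $0\le L\le\ell$. Note also that $\ell\ge1$.

**Lemma B.1.** *The matrix $P_t$ in (4) is well defined. The step $\xi=x_{t+1}-x_t$ satisfies $\|\xi\|_1\le28\eta$ and*

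$$\eta\langle g_t,b\rangle+L(Q_t,x_{t+1})-L(Q_t,x_t)\le133\eta^2.$$

*Proof.* Drop the index $t$. If $b=0$, then $x=z=\pi$ and $a=0$. In that case omit the terms containing $1/\langle a,b\rangle$ below.

Since $J$ commutes with $Q$, the vector $r=Jb$ equals $z-Qz$. Hence $|r|\le z$ entrywise. We use data processing, and the inequality $(1+v)\log(1+v)-v\ge v^2/3$ for $|v|\le1$, to obtain

$$\langle a,b\rangle=\langle u,r\rangle=\mathrm{KL}(z\|\pi)-\mathrm{KL}(Qz\|\pi)+\mathrm{KL}(Qz\|z)\ge\frac13\sum_j\frac{r[j]^2}{z[j]}.\tag{7}$$

This is positive when $b\ne0$. The vector $y=(x+Qx)/2$ is a positive probability vector, so $P$ is well defined.

Since $b=(2I-Q)r$, Cauchy–Schwarz and (7) give $\|b\|_1^2\le9\|r\|_1^2\le27\langle a,b\rangle$. By (2), $\|w\|_P^2\le28\eta$ whenever $\|w\|_\infty\le1$. Lemma 3.1 now gives

$$\|\xi\|_1\le28\eta,\qquad\eta\langle g,b\rangle+\langle a,\xi\rangle\le7\eta^2.$$

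Next, $Jy=(z+Qz)/2\le\frac32z$. For any vector $f$, Jensen's inequality, (2) and (7) give

$$\|J^\top f\|_P^2\le\eta\sum_j(Jy)[j]f[j]^2+\eta\frac{\langle f,r\rangle^2}{\langle a,b\rangle}\le\frac92\eta\sum_jz[j]f[j]^2.$$

By Lemma 3.1, $\langle f,J\xi\rangle^2\le126\eta^2\sum_jz[j]f[j]^2$. Taking $f=J\xi/z$ shows that $\sum_j(J\xi)[j]^2/z[j]\le126\eta^2$. This sum bounds $\mathrm{KL}(z+J\xi\|z)$. The lemma follows from the identity

$$L(Q,x+\xi)-L(Q,x)=\langle a,\xi\rangle+\mathrm{KL}(z+J\xi\|z).\qquad\square$$

We next vary $Q$ along a line of column-stochastic matrices with entries $Q[j,i](1+sV[j,i])$. Primes denote derivatives at $s=0$. Put $\nu_i=\max_j|V[j,i]|$ and $\nu=\sum_i\nu_i$.

**Lemma B.2.** *For $x,\bar x\in\Delta_n$,*

$$L''(Q,x)\le22\ell\nu^2,\qquad|L'(Q,x)-L'(Q,\bar x)|\le6\ell\nu\|x-\bar x\|_1.$$

*Proof.* The Markov chain tree theorem (Anantharam and Tsoucas, 1989) concerns an irreducible chain. It states that the stationary probability of $j$ is proportional to the sum, over spanning trees directed toward $j$, of the product of the transition probabilities on the tree.

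Apply it to $Q$, and to $(Q+e_i\mathbf1^\top)/2$, whose stationary distribution is $Je_i$. Each entry $f$ of $\pi$ or $J$ is then a ratio of two polynomials in $Q$ with nonnegative coefficients. Every monomial uses at most one entry from each column.

Such a polynomial $p$ satisfies $|p'|\le\nu p$ and $|p''|\le\nu^2p$. Hence $(\log p)''\in[-2\nu^2,\nu^2]$, and

$$|(\log f)'|\le2\nu,\qquad|(\log f)''|\le3\nu^2,\qquad|f''|\le7\nu^2f.$$

By linearity, $|z'|\le2\nu z$ and $|z''|\le7\nu^2z$ entrywise. Using $\sum_jz'[j]=0$,

$$L'=\langle z',u\rangle-\langle z,(\log\pi)'\rangle,$$

$$L''=\langle z'',u\rangle+\langle z',z'/z\rangle-2\langle z',(\log\pi)'\rangle-\langle z,(\log\pi)''\rangle\le(7\ell+4+8+3)\nu^2.$$

The derivative of $L'$ with respect to $x$ in direction $\xi$ is

$$\langle J'\xi,u\rangle+\langle z'/z,J\xi\rangle-\langle J\xi,(\log\pi)'\rangle.$$

Its absolute value is at most $(2\ell+4)\nu\|\xi\|_1$. Integrate from $x$ to $\bar x$. $\square$

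**Proof of Theorem 5.1.** If $\eta>n/16$, then $T<256n\ell$ and the trivial bound $2T$ suffices. Assume $\eta\le n/16$.

We have $\nu^2\le n\sum_{i,j}V[j,i]^2$. So Lemma B.2 and the choice $\beta=44n\ell$ show that $\Theta_t-\frac\beta2\sum_{i,j}\log Q[j,i]$ is concave for every $t$. In particular, $\Theta_t$ is strictly concave.

Fix $Q\in\mathcal Q$ and write $Q[j,i]=Q_t[j,i](1+V[j,i])$. The difference of consecutive objectives is

$$\Theta_{t+1}(Q)-\Theta_t(Q)=\eta\langle g_t,x_t-Qx_t\rangle+L(Q,x_{t+1})-L(Q,x_t).$$

At $Q_t$, Lemma B.1 bounds this difference by $133\eta^2$. Lemmas B.1 and B.2 bound its derivative toward $Q$ by $\eta\nu+168\ell\eta\nu\le176\ell\eta\nu$. Optimality of $Q_t$ gives $\Theta_t'\le0$ in the same direction.

Let $\psi(v)=v-\log(1+v)$, so that $\psi(v)\ge\psi(|v|)\ge0$ for $v>-1$. The concavity above yields

$$
\begin{aligned}
\Theta_{t+1}(Q)&\le\Theta_t(Q_t)+133\eta^2+176\ell\eta\nu-\frac\beta2\sum_{i,j}\psi(V[j,i])\\
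&\le\Theta_t(Q_t)+133\eta^2+22n\ell\sum_i\Big(\frac{8\eta}n\nu_i-\psi(\nu_i)\Big).
\end{aligned}
$$

For $0\le w\le1/2$ we have $\sup_{v\ge0}\{wv-\psi(v)\}=-w-\log(1-w)\le w^2$. The last term is therefore at most $1408\ell\eta^2$, and

$$\max\Theta_{t+1}\le\max\Theta_t+1541\ell\eta^2.$$

Now $\max\Theta_1\le\ell$, and $\Theta_{T+1}(Q)\ge\eta\,\mathrm{Reg}_T(Q)-\beta n^2\ell$ for $Q\in\mathcal Q$. Hence

$$\mathrm{Reg}_T(Q)\le\frac{45n^3\ell^2}\eta+1541\ell\eta T=1586\sqrt{n^3\ell^3T}.$$

For an arbitrary column-stochastic $Q$, the matrix $(1-n\delta)Q+\delta\mathbf1\mathbf1^\top$ lies in $\mathcal Q$. Its regret differs from that of $Q$ by at most $2n\delta T=2$. $\square$

## Appendix C. Proofs for Section 6

The adversary needs a gradient that both earns regret and moves the learner almost along the flow. One always exists.

**Lemma C.1.** *Let $v:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, with $v(0)=0$. Let $\|b\|>\theta>0$. There are a unit vector $g$ and a number $\lambda\ge0$ such that*

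$$v(g)=\lambda(b-\theta g),\qquad\langle g,b\rangle\ge\theta.$$

*Proof.* A continuous strongly monotone map of $\mathbb R^d$ is bijective. So for each $\lambda>0$, the equation $v(g)+\lambda\theta g=\lambda b$ has a unique solution $g_\lambda$. Since $\langle g_\lambda,v(g_\lambda)\rangle\ge0$,

$$\theta\|g_\lambda\|^2\le\langle g_\lambda,b\rangle.\tag{8}$$

In particular, the solutions are bounded. Subtracting two of the equations and using monotonicity gives

$$\lambda\theta\|g_\lambda-g_\mu\|\le|\lambda-\mu|\,\|b-\theta g_\mu\|,$$

so $g_\lambda$ is continuous in $\lambda$. As $\lambda\to\infty$, it tends to $b/\theta$, whose norm exceeds one.

If $\|g_\lambda\|=1$ for some $\lambda$, we are done by (8). Otherwise $\|g_\lambda\|>1$ for all $\lambda$. A limit point $g_0$ as $\lambda\downarrow0$ then satisfies $v(g_0)=0$, $\|g_0\|\ge1$ and (8). The zero set of a continuous monotone map is convex, and here it contains the origin. So $g=g_0/\|g_0\|$ and $\lambda=0$ work. $\square$

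**Proof of Theorem 6.2.** Choose $\eta_0$ so that $D_\phi$ varies by at most $\varepsilon/3$ over distances at most $\eta_0$. We maintain the invariant that $x_t$ is the endpoint of an $\varepsilon$-orbit from $x_1$. The invariant implies $\|D_\phi(x_t)\|>\varepsilon$.

Let $v(g)=x_t-x^+(g)$, where $x^+(g)$ is the outcome of (1) with gradient $g$. Adding the optimality conditions for two gradients gives

$$\langle g-\bar g,v(g)-v(\bar g)\rangle\ge\|v(g)-v(\bar g)\|_{P_t^{-1}}^2.$$

So $v$ is monotone and continuous, and clearly $v(0)=0$. Take $g_t$ and $\lambda$ from Lemma C.1, with $b=D_\phi(x_t)$ and $\theta=\varepsilon/3$. This round contributes at least $\varepsilon/3$ to the regret.

If $\lambda=0$, the learner does not move. Otherwise traverse the segment from $x_t$ to $x_{t+1}$ in time $\lambda$. The velocity is $-D_\phi(x_t)+\theta g_t$, and the length is at most $\eta_0$ by Lemma 3.1. The segment is thus a $2\varepsilon/3$-orbit, which preserves the invariant. $\square$

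**Proof of Theorem 6.3.** Necessity follows from Theorem 6.2. For sufficiency, fix $\varepsilon>0$ and first consider one trap-free map $\phi$. Choose $\zeta\in(0,\varepsilon/2]$ so that both $\phi$ and $D_\phi$ vary by at most $\varepsilon/2$ over distances at most $2\zeta$.

*Step 1: bounded travel times.* For $0<h\le\zeta/R$, an *$h$-step* from $y$ leads to $e^{-h}y+(1-e^{-h})w$, where $w\in K$ and $\|w-\phi(y)\|\le\varepsilon$. Let $N_h(y)$ be $h$ times the least number of $h$-steps from $y$ to $\mathrm{Fix}_\varepsilon(\phi)$. Its sublevel sets are compact, so it is lower semicontinuous. We claim that $N_h\le\bar S$ on $K$, for some $\bar S\ge1$ independent of $h$.

Given $\bar y\in K$, take a $\zeta$-orbit $\gamma:[0,S]\to K$ from $\bar y$ to $\mathrm{Fix}_\zeta(\phi)$. For $y\in K$ within $\zeta$ of $\bar y$, solve

$$\dot{\tilde\gamma}=\phi(\gamma)-\tilde\gamma,\qquad\tilde\gamma(0)=y.$$

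Variation of constants shows that $\tilde\gamma$ stays in $K$ and that $\|\tilde\gamma-\gamma\|\le\zeta$.

The samples $y_k=\tilde\gamma(kh)$ satisfy $y_{k+1}=e^{-h}y_k+(1-e^{-h})w_k$, where $w_k$ is an average of $\phi(\gamma(s))$ over $s\in[kh,(k+1)h]$. On that interval, $\|\gamma(s)-y_k\|\le\zeta+hR\le2\zeta$. So these are $h$-steps. The last sample before time $S$ is within $2\zeta$ of $\gamma(S)$, and hence lies in $\mathrm{Fix}_\varepsilon(\phi)$. Thus $N_h\le S$ near $\bar y$, and compactness of $K$ proves the claim.

*Step 2: a rule for one deviation.* Set $\mu=\zeta^2/(2\bar S)$ and $h=\min\{\zeta/R,\mu/R^2\}$. Define

$$L(x)=\min_{y\in K}\Big\{N_h(y)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$

On $K$, this function takes values in $[0,\bar S]$ and is $R/\mu$-Lipschitz. At the current point $x$, choose a minimizer $y$ and put $a=(x-y)/\mu$. Then $\|x-y\|\le\zeta$, and

$$L(x+\xi)\le L(x)+\langle a,\xi\rangle+\frac{\|\xi\|^2}{2\mu}.\tag{9}$$

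If $y\in\mathrm{Fix}_\varepsilon(\phi)$, use $P=\eta^2I$. In this case $\|D_\phi(x)\|\le2\varepsilon$, and $L$ changes by at most $\eta^2R/\mu$.

Otherwise, let $y+\sigma(w-y)$ be the first step of a shortest route from $y$, where $\sigma=1-e^{-h}\le h$. This step lowers $N_h$ by $h$. Minimality of $y$ therefore gives

$$h\le\sigma\langle a,y-w\rangle+\frac{\sigma^2R^2}{2\mu}\le\sigma\langle a,y-w\rangle+\frac h2.$$

Put $b=x-w$. Then

$$\langle a,b\rangle\ge\langle a,y-w\rangle\ge\tfrac12,\qquad\|b-D_\phi(x)\|\le2\varepsilon,\qquad x-b\in K.$$

Use $P=\eta S(I;a,b)$, whose norm is at most $\eta(1+2R^2)$ by (2), and apply Lemma 3.1 and (9).

In both cases we obtain

$$\langle g,D_\phi(x)\rangle\le\frac{L(x)-L(x^+)}\eta+2\varepsilon+C\eta,$$

with $C$ depending only on $R$ and $\mu$. Fix $\eta$ so small that $C\eta\le\varepsilon$ and $\|P\|\le\varepsilon$. From any starting point, this rule has regret at most $\bar S/\eta+3\varepsilon\tau$ against $\phi$ over $\tau$ rounds.

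*Step 3: the whole class.* Take a finite $\varepsilon$-net $\phi^1,\dots,\phi^k$ of $\Phi$, together with their rules from Step 2. Choose $\tau$ so large that each rule has regret at most $4\varepsilon\tau$ against its own map over $\tau$ rounds.

Split time into blocks of length $\tau$. Run Hedge over the net, with one update per block and the block regrets as rewards. At the start of a block, Hedge proposes a mixture $\bar\phi$, which lies in $\Phi$ by convexity. During the block, use the rule of a net point within $\varepsilon$ of $\bar\phi$. The block regret against $\bar\phi$ is at most $5\varepsilon\tau$.

The guarantee of Hedge and the net approximation give

$$\sup_{\phi\in\Phi}\mathrm{Reg}_T(\phi)\le6\varepsilon T+O\big(R\sqrt{\tau T\log k}+R\tau\big).$$

Since $\varepsilon$ was arbitrary, $\Phi$ is controllable. $\square$

**Proof of Proposition 6.5.** We use a mean-field oscillator of the type studied by Noack et al. (2003). For a point $(p,q,r)$, put $u=p^2+q^2$ and

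$$Y(p,q,r)=\big((1-r)p-q,\ (1-r)q+p,\ u-r\big).$$

Let $K$ be the ball of radius $3$ about $c=(0,0,2)$. On $K$,

$$\langle Y(x),x-c\rangle=-\|x-c\|^2-2(r-2)\le6-\|x-c\|^2.$$

For small $\kappa>0$, this gives $\|x+\kappa Y(x)-c\|^2\le9-6\kappa+O(\kappa^2)<9$. So for a small $s\in(0,1)$, both

$$\phi_1(x)=x+\kappa Y(x),\qquad\phi_2(x)=x+\kappa Y(x-se_1)$$

map $K$ into itself.

The only zero of $Y$ is the origin. Along its flow, $\dot u=2u(1-r)$ and $\dot r=u-r$. The function $H=u-\log u+(r-1)^2$ is proper on the complement of the vertical axis, and $\dot H=-2(r-1)^2$. By LaSalle's principle, the circle $\{u=r=1\}$ is asymptotically stable and attracts every point off the axis.

Let $A$ be the set of points of $K$ at distance at least $s/2$ from the axis. It is compact and contains the circle in its interior. Attraction is uniform on compact sets, so at some time $S>0$ the flow of $\kappa Y$ maps $A$ into its interior. The trajectories from $A$ up to time $S$ form a compact set containing no zero of $Y$.

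By Grönwall's inequality, for small $\varepsilon$ every $\varepsilon$-orbit of $\phi_1$ from $A$ avoids $\mathrm{Fix}_\varepsilon(\phi_1)$ up to time $S$, and is back in $A$ at time $S$. Iterating shows that it never meets $\mathrm{Fix}_\varepsilon(\phi_1)$.

The same argument applies to $\phi_2$ and the translated axis. Every point of $K$ is at distance at least $s/2$ from one of the two axes. $\square$

## Appendix D. Proofs for Section 7

We use three standard facts.

- Every bounded open convex set has a smooth nonnegative *barrier*, with positive definite Hessian, that tends to infinity at the boundary. The entropic barrier plus a constant is an example (Bubeck and Eldan, 2015).
- Every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space (Nash, 1956).
- An embedded submanifold has an open neighborhood with a smooth retraction onto it, whose differential on the submanifold is orthogonal projection onto the tangent space.

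**Proof of Theorem 7.1.** Let $\mathcal E$ be the set of affine maps $\phi(x)=Ax+c$ with $\phi(K)\subset\operatorname{int}K$. It is a bounded open convex subset of $\mathbb R^{d(d+1)}$.

*Step 1: Lyapunov functions.* For $\phi\in\mathcal E$, the matrix $A$ is a strict contraction in the norm with unit ball $K-K$. Let $p(\phi)$ be the fixed point of $\phi$, and set

$$L_0(\phi,x)=\sum_{k\ge0}\|A^k(x-p(\phi))\|^2.$$

This function is smooth, because $\sum_k(A^k)^\top A^k$ is the unique solution of the linear equation $X-A^\top XA=I$.

Let $B$ be a barrier for $\operatorname{int}K$. By a partition of unity, choose a smooth function $\bar B(\phi)\ge\max_{x\in K}B(\phi(x))$. Let $\chi$ be smooth, convex and nondecreasing, equal to zero on $(-\infty,0]$, and of slope one on $[1,\infty)$. For $x\in\operatorname{int}K$, define

$$L(\phi,x)=L_0(\phi,x)+\chi\big(B(x)-\bar B(\phi)\big)\ge0.$$

This function is convex in $x$, and its second term vanishes at the point $\phi(x)$. Hence

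$$\langle\nabla_xL(\phi,x),D_\phi(x)\rangle\ge L(\phi,x)-L(\phi,\phi(x))\ge\|x-p(\phi)\|^2.\tag{10}$$

*Step 2: one potential for all deviations.* Since $\chi'$ and $\chi''$ are bounded, $\nabla_\phi^2L$ is bounded on compact subsets of $\mathcal E$, uniformly in $x$. Let $\Omega_0$ be a barrier for $\mathcal E$. Its sublevel sets are compact. Composing it with a smooth convex function that increases fast enough therefore gives a function $\Omega$ with

$$\nabla^2\Omega(\phi)\succ\nabla_\phi^2L(\phi,x)\quad\text{for all }x,\qquad\Omega(\phi)\ge\Omega_0(\phi)+\max_{x\in K}L_0(\phi,x).$$

Let $\mathcal W$ be the finite-dimensional space of affine functions of $\phi$, with any inner product. On $\Sigma=\operatorname{int}K\times\mathcal W$, define

$$\mathcal V(x,W)=\max_{\phi\in\mathcal E}\{W(\phi)-\Omega(\phi)+L(\phi,x)\}.$$

The objective has negative definite Hessian and tends to $-\infty$ at the boundary of $\mathcal E$. So the maximizer $\phi^*$ is unique, and it is smooth in $(x,W)$ by the implicit function theorem.

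Put $a=\nabla_xL(\phi^*,x)$ and $b=D_{\phi^*}(x)$. We claim that there is a smooth field of matrices $P\succ0$ on $\Sigma$ with

$$\|b-Pa\|<e^{-\mathcal V}.\tag{11}$$

At a point with $b\ne0$, (10) lets us take $S(I;a,b)$. At a point with $b=0$, take a small multiple of $I$. Each choice satisfies (11) on a neighborhood of its point. The condition is convex in $P$, so a partition of unity proves the claim.

*Step 3: the flow.* Let $C(x):\mathbb R^d\to\mathcal W$ be the linear map given by $(C(x)g)(\phi)=\langle g,D_\phi(x)\rangle$. For piecewise constant $g(s)$ with $\|g(s)\|\le1$, consider

$$\dot x=-Pg,\qquad\dot W=C(x)g,\qquad(x_0,W_0)=(\bar x,0),\tag{12}$$

where $\bar x\in\operatorname{int}K$ is fixed. Thus $W_s(\phi)$ is the regret accumulated up to time $s$.

The envelope theorem, the symmetry of $P$ and (11) give

$$\dot{\mathcal V}=\langle g,b-Pa\rangle\le e^{-\mathcal V}.$$

With $c_0=e^{\mathcal V(\bar x,0)}$, it follows that for every $\phi\in\mathcal E$,

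$$W_s(\phi)+L(\phi,x_s)\le\Omega(\phi)+\log(c_0+s).\tag{13}$$

The norm of $W_s$ grows at most linearly in $s$. So (13), for any one fixed $\phi$, bounds $B(x_s)$ on bounded time intervals. Solutions therefore exist for all time. Up to time $\tau$ they lie in a compact set $\Sigma_\tau\subset\Sigma$ that does not depend on $g$.

For $\kappa\in(0,1)$, the maps $(1-\kappa)\phi+\kappa\bar x$, with $\phi$ ranging over all affine endomorphisms of $K$, form a compact subset of $\mathcal E$. Let $\Omega_\kappa$ bound $\Omega$ on this subset. Then (13) gives

$$\sup_\phi W_\tau(\phi)\le\kappa R\tau+\Omega_\kappa+\log(c_0+\tau).$$

Hence $\sup_\phi W_\tau(\phi)=o(\tau)$, uniformly in $g$.

*Step 4: the embedding.* Give $\Sigma$ the Riemannian metric

$$\|(\xi,\omega)\|^2=\langle\xi,P^{-1}\xi\rangle+\|\omega+C(x)P^{-1}\xi\|^2.$$

The inner product of $(Pg,-C(x)g)$ with $(\xi,\omega)$ is $\langle g,\xi\rangle$. So (12) is the Riemannian gradient flow of the loss $(x,W)\mapsto\langle g,x\rangle$.

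Embed $\Sigma$ isometrically in $\mathbb R^m$. Let $Z$ be a neighborhood with a retraction as above, and let $F$ be the retraction followed by the coordinate $x$. Let $z_1$ be the image of $(\bar x,0)$. On $\Sigma$, the Euclidean gradient $DF^\top g$ is tangent to $\Sigma$ and equals the Riemannian gradient. So the flow $\dot z=-DF(z)^\top g$ from $z_1$ is exactly (12).

The potentials mentioned in Section 7 are the functions $-W(\phi)$, composed with the retraction.

*Step 5: discrete time.* Fix $\tau$ and take $\eta=\tau/T$. Iteration (5) is the Euler scheme for this flow, with $g(s)=g_t$ on $[(t-1)\eta,t\eta)$. The fields $DF^\top g$ are uniformly bounded and Lipschitz on a compact neighborhood of $\Sigma_\tau$ in $Z$.

For large $T$, the standard Euler estimate therefore keeps the iterates in $Z$ and within $O_\tau(1/T)$ of the flow, uniformly over gradient sequences. Consequently

$$\sup_\phi\frac{\mathrm{Reg}_T(\phi)}T\le\sup_\phi\frac{W_\tau(\phi)}\tau+O_\tau(1/T).$$

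Let $\tau=\tau_T$ tend to infinity slowly enough, and put $\eta_T=\tau_T/T$. $\square$

**Proof of Proposition 7.2.** Follow the proof of Theorem 6.2 with the monotone map $v(g)=\eta\,DF(z_t)DF(z_t)^\top g$. Let $C_2$ be a Lipschitz constant of $DF$. For the unit vector $g_t$ from Lemma C.1, Taylor's theorem gives

$$\|x_{t+1}-x_t+v(g_t)\|\le\frac{C_2\eta^2}2\|DF(z_t)^\top g_t\|^2=\frac{C_2\eta}2\langle g_t,v(g_t)\rangle\le\frac{C_2\eta}2\,\lambda(R+\theta).$$

If $\lambda=0$, the action does not move. Otherwise, traversing the segment in time $\lambda$ adds a velocity error of at most $C_2\eta(R+\theta)/2$. For small $\eta$ this error is at most $\varepsilon/3$. Since $DF$ is bounded, the segment also has length at most $\eta_0$ for small $\eta$. The segment is then an $\varepsilon$-orbit, so the invariant persists and each round contributes at least $\varepsilon/3$. $\square$
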